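# Online relocation of p facilities with mutual communication in an unknown metric

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the multi-period form of the p-median problem with mutual communication. The weights are disclosed one period at a time. After each disclosure the p facilities may be moved, all at the same cost per unit distance.

We prove that there is a randomized online algorithm whose expected cost, on every weight sequence fixed in advance, is $O(\log^{10}(2p))$ times the optimum in hindsight. The bound holds in every metric space and is independent of the number of sites, the distances and the number of periods. The algorithm never consults the distances, so one algorithm attains the bound for all metrics at once. A ratio of $\Omega(\log p)$ is unavoidable even on a single edge. The result is an existence theorem and gives no polynomial bound on running time.

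KEY WORDS & PHRASES: *p-median problem (with mutual communication), 0-extension, page migration, competitive analysis, location theory.*

## 1. INTRODUCTION

Let $V$ be a set of sites and $\rho$ a metric on $V$. Throughout, a metric may assign distance zero to distinct points. Let $P=\{1,\dots,p\}$ be a set of movable facilities with given initial locations $x_a(0)\in V$. For each period $t=1,\dots,T$ there are nonnegative weights $\alpha^t_{va}$ $(v\in V,\ a\in P)$, of which finitely many are nonzero, and $\beta^t_{ab}=\beta^t_{ba}$ $(a,b\in P)$.

A *schedule* $x$ gives each facility a location $x_a(t)\in V$ in each period. Its relocation cost and service cost are

$$R_\rho(x)=\sum_t\sum_a\rho(x_a(t-1),x_a(t)),$$

$$S_\rho(x)=\sum_t\Big[\sum_{v,a}\alpha^t_{va}\,\rho(v,x_a(t))+\frac12\sum_{a,b}\beta^t_{ab}\,\rho(x_a(t),x_b(t))\Big].$$

The facilities may be depots that supply customers and each other, or processes in a computer network that exchange messages with users and with each other. As the traffic changes, a move may save more than it costs.

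An *online algorithm* chooses $x(t)$ knowing only the weights of periods $1,\dots,t$. It is *c-competitive* if, for every weight sequence chosen independently of its random choices, its expected total cost is at most $c$ times that of the best schedule.

The expression in brackets is the objective of the p-median problem with mutual communication, also called the minimum 0-extension problem. On a tree it was solved by PICARD & RATLIFF [12] and by KOLEN [8]. Kolen showed that one placement minimizes the traffic on every edge simultaneously, so the edge lengths are not needed to find it. HIRAI [6] completed the classification of the networks on which the problem is tractable. For general metrics, CĂLINESCU, KARLOFF & RABANI [5] gave an $O(\log|V|)$ approximation. LEIGHTON & MOITRA [9] showed that a random placement independent of the metric achieves such a factor in expectation. These results assume that all weights are known.

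For $p=1$ the online problem is the page migration problem, for which WESTBROOK [15] gave a coin-flipping rule with constant ratio in every metric. For larger $p$, two general theorems apply. The algorithm of BUBECK, COHEN, LEE & LEE [3] for metrical task systems, run on all $|V|^p$ placements, has ratio $O(p^2\log^2|V|)$. On a line the costs are convex, and the theorem of SELLKE [14] gives $O(p)$. Related problems with site capacities and no fixed customers are treated by AVIN et al. [1] and by RÄCKE, SCHMID & ZABRODIN [13]. For the k-server problem, in which the servers do not communicate, a polylogarithmic ratio independent of the metric space appears in the recent preprint [11].

Section 2 states our theorem: a ratio polylogarithmic in $p$ alone is attainable in every metric space, by an algorithm that sees only the weights. Up to this factor, Kolen's independence of the lengths thus survives both the passage to arbitrary networks and ignorance of the future.

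The proof uses the minimax theorem and follows the conditional distribution of an optimal solution. This approach to online problems is that of KESSELHEIM, MOLINARO, PATTON & SINGLA [7]. As in [5], the surroundings of a facility are measured in units of its distance to the nearest site. Section 3 sets this up. The main new step is in Section 4. There we construct a rounding that keeps nearby facilities together and also changes little over time, although the conditional distribution may fluctuate a great deal. Section 5 gives the resulting algorithm.

## 2. BOUNDING THE COMPETITIVE RATIO

A single edge already shows what can be hoped for.

PROPOSITION 1. *On two sites at distance one, every randomized online algorithm has ratio* $\Omega(\log p)$, *and every deterministic one has ratio at least* $2p+1$.

PROOF. Consider the metrical task system on the points $0,\dots,p$ of the line. In each period a nonnegative vector $\tau$ is given. One moves to a point $k$ and pays the distance moved plus $\tau_k$. On any $p+1$ distinct points this problem has deterministic ratio at least $2p+1$ [2] and randomized ratio $\Omega(\log p)$ [4].

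Call the two sites $u$ and $w$. Translate $\tau$ into the weights $\alpha_{u1}=\tau_0$, $\beta_{k,k+1}=\tau_k$ $(0<k<p)$ and $\alpha_{wp}=\tau_p$. The placement $X_k$ with facilities $1,\dots,k$ at $u$ and the others at $w$ has service cost $\tau_k$. Starting from $X_0$, the optimal schedule therefore costs at most the optimum of the task system.

Given an online schedule, add fixed facilities $0$ at $u$ and $p+1$ at $w$, and maintain $k$ as follows. While facilities $k$ and $k+1$ share a site, increase $k$ if that site is $u$ and decrease $k$ otherwise. Each change lowers by one the number of facilities on which $X_k$ and the current placement disagree. Hence the total movement of $k$ is at most the relocation cost. When the loop stops, the schedule pays at least $\tau_k$. Both lower bounds carry over. Q.E.D.

Our main result is that no metric space is more than polylogarithmically harder, even when it is unknown.

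THEOREM 1. *There is an absolute constant* $C$ *with the following property. For every* $V$, $p$ *and initial placement there is a randomized online algorithm, reading only the weights, whose schedule* $x$ *satisfies*

$$\mathbb E\,[R_\rho(x)+S_\rho(x)]\le C\ln^{10}(2p)\,R_\rho(y)+C\ln^{3}(2p)\,S_\rho(y)\tag{2.1}$$

*for every finite weight sequence* $\sigma$, *every metric* $\rho$ *on* $V$ *and every schedule* $y$ *with the same initial placement.*

The theorem reduces to the following average-case statement, which is proved in Sections 3–5.

LEMMA 1. *Let* $V$ *be finite. Let* $(\sigma,\rho,y)$ *be a random triple that takes finitely many values with rational probabilities and has a fixed number of periods. For every* $\zeta>0$ *there is a randomized online algorithm, depending on this distribution but reading only* $\sigma$, *for which* (2.1) *holds up to an additive* $\zeta$ *when both sides are averaged over the triple.*

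PROOF OF THEOREM 1. First let $V$ be finite and take a finite family of triples. Pad them to a common length with periods in which the weights are zero and $y$ stays put. On this family there are only finitely many deterministic online algorithms. By Lemma 1 and continuity, for every distribution on the family one of them satisfies (2.1) on average. By the minimax theorem, a mixture of them satisfies (2.1) for each member of the family.

A randomized online algorithm is the same as a choice, for each $\sigma$, of a distribution on schedules, consistent under taking initial segments. These choices form a closed subset of a product of finite-dimensional simplices, which is compact. Each inequality (2.1) is a closed condition, and any finitely many can be met together. Hence all can be met together.

With probability one, the resulting algorithm uses only initial locations and sites that have already had a positive weight. Indeed, suppose $v$ is any other site at the end of a sequence $\sigma$. Let $\rho$ put $v$ at distance one from all other sites, and let all remaining distances be zero. Staying put costs nothing, so (2.1) forbids a move to $v$.

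For infinite $V$, consider only algorithms that use such sites. Each $\sigma$ then admits finitely many schedules. Every finite family of triples involves only finitely many sites, so the same compactness argument applies. Q.E.D.

Define the *traffic* of a schedule between two sites as the number of moves between them plus the total weight served between them. The total cost is the sum, over pairs of sites, of traffic times distance. Let $c=O(\log^{10}(2p))$ be the larger coefficient in (2.1).

COROLLARY 1. *The algorithm of Theorem 1 has the following properties for every weight sequence.*

(i) *For every* $U\subseteq V$, *the expected traffic between* $U$ *and* $V\setminus U$ *is at most* $c$ *times the least such traffic of any schedule. In particular, this holds for all edges of a tree simultaneously.*

(ii) *If the traffic of some schedule can be routed in a finite connected capacitated graph on* $V$, *then the expected traffic of the algorithm can be routed fractionally within* $c$ *times the capacities.*

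PROOF. For (i), apply (2.1) to the metric that is one across the cut and zero otherwise. For (ii), give the edges arbitrary nonnegative lengths and apply (2.1) to the shortest path metric. The expected traffic, weighted by distance, is at most $c$ times the total capacity weighted by length. By linear programming duality, this is the condition for the routing to exist. Q.E.D.

A common moving cost other than one is absorbed by scaling the weights. If facility $a$ has a positive integer moving cost $m_a$, Theorem 1 holds with $p$ replaced by $\sum_a m_a$. To see this, split $a$ into $m_a$ copies, divide the weights evenly among copies and pairs of copies, and let $a$ follow one of its copies, chosen uniformly at the start.

## 3. MEASURING THE UNCERTAINTY

Fix the distribution of Lemma 1 and a number $\varepsilon>0$. Put

$$J=\lceil\ln(2p)\rceil,\qquad L=C_0J,\qquad M=\mathbb E R_\rho(y)+p\varepsilon,$$

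where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We write $\|\cdot\|$ for the $\ell_1$ norm.

A *history* is an initial segment of $\sigma$ that has positive probability. For a history $h$ and a period $t$, let $D_{h,t}$ be the metric on the disjoint union $V\cup P$ obtained by placing each facility $a$ at $y_a(t)$ and taking the conditional expectation of $\rho$ given $h$. We join these metrics by a random process with small steps. Let $N$ be a large integer that clears the denominators of all conditional probabilities of histories.

Suppose that $h$ has length $t-1$ and possible continuations $h_1,h_2,\dots$ of length $t$. Fill an urn with $N$ balls, of which a fraction $\Pr(h_i\mid h)$ are labelled $i$. Repeatedly choose an ordered pair of balls uniformly and give the first the label of the second. The fractions $f_i$ are martingales. Almost surely all labels eventually agree, and at any moment the probability that $i$ will prevail is $f_i$.

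An algorithm that has just seen $h_i$ draws a run of the urn conditioned on $i$ prevailing. Given the past up to $h$, the run then has its unconditioned law. Given also an initial part of the run, the law of the triple is the mixture of its laws given the $h_i$, with the current weights $f_i$.

During the run we use the metric $\sum_if_iD_{h_i,t-1}$. Afterwards we pass linearly from $D_{h_i,t-1}$ to $D_{h_i,t}$ in $N$ steps.

Doing this for every period gives metrics $d_0,d_1,\dots$, which we keep constant after the last period. Let $\mathcal F_n$ record the urn runs up to step $n$. A sequence is *adapted* if its $n$-th term is determined by $\mathcal F_n$. The construction has these properties.

1. For sites $v,w$ we have $d_n(v,w)=\mathbb E[\rho(v,w)\mid\mathcal F_n]$.
2. At the end of period $t$ the metric is $D_{h,t}$, where $h$ is the current history.
3. There are $\mathcal F_{n-1}$-measurable numbers $\delta_n(u)\ge0$, zero for $u\in V$, such that
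$$\big|\mathbb E[d_n(u,w)\mid\mathcal F_{n-1}]-d_{n-1}(u,w)\big|\le\delta_n(u)+\delta_n(w),\qquad \mathbb E\sum_{n,a}\delta_n(a)=\mathbb ER_\rho(y).$$
4. All distances are bounded independently of $N$, and their change in one step tends to zero uniformly as $N\to\infty$.

For property 3, take $\delta_n=0$ in an urn step, and $\delta_n(a)=\mathbb E[\rho(y_a(t-1),y_a(t))\mid h_i]/N$ in a linear step.

The *uncertainty* of facility $a$ is

$$A_n(a)=\varepsilon+\min_{v\in V}d_n(a,v).$$

We have $A_0(a)=\varepsilon$ and $|A_n(a)-A_n(b)|\le d_n(a,b)$. Since a minimum of linear functions is concave,

$$\mathbb E[A_n(a)\mid\mathcal F_{n-1}]\le A_{n-1}(a)+\delta_n(a).\tag{3.1}$$

Write $Z_n=(d_n,A_n)$. All our movement bounds come from the next lemma.

LEMMA 2. *Let* $\Psi_n$ *be an adapted sequence of linear forms in the variables* $d(u,w)$ *and* $A(a)$. *Suppose that, for each facility* $a$, *the coefficients of the variables involving* $a$ *have total absolute value at most* $B$. *Suppose also that* $\Psi_n(Z_n)\ge-B\sum_aA_n(a)$ *and* $\Psi_0(Z_0)\le Bp\varepsilon$. *Then, for every* $n^*$,

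$$\mathbb E\sum_{n=1}^{n^*}\big[\Psi_{n-1}(Z_n)-\Psi_n(Z_n)\big]\le2BM.$$

PROOF. Add $B\sum_aA(a)$ to every form. This leaves the sum unchanged. Now $\Psi_n(Z_n)\ge0$, $\Psi_0(Z_0)\le2Bp\varepsilon$, and each $A(a)$ has a nonnegative coefficient. By property 3 and (3.1),

$$\mathbb E[\Psi_{n-1}(Z_n)\mid\mathcal F_{n-1}]\le\Psi_{n-1}(Z_{n-1})+2B\sum_a\delta_n(a).$$

Take expectations and sum over $n$. Q.E.D.

Below, sums over $n$ are first taken up to a fixed step. The bounds do not depend on that step, so bounds on nonnegative sums extend to all steps.

As a first application, give each facility an *anchor* $v_n(a)\in V$, starting with $v_0(a)=x_a(0)$. Keep the anchor unless $d_n(a,v_{n-1}(a))>3A_n(a)$. In that case replace it by a site nearest to $a$. Thus

$$d_n(a,v_n(a))\le3A_n(a).\tag{3.2}$$

At a replacement, the distance from $a$ to its anchor drops from some $s$ to some $s'<s/3$. The anchor moves by at most $s+s'\le2(s-s')$. Lemma 2 with $\Psi_n=\sum_ad(a,v_n(a))$ gives

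$$\mathbb E\sum_{n,a}d_n(v_{n-1}(a),v_n(a))\le4M.\tag{3.3}$$

## 4. CHOOSING LEADERS

Facilities cannot simply sit at their own anchors, since two of them may be much closer to each other than their anchors are. Instead, facility $a$ will choose a nearby *leader* $b$ with probability $q(a,b)$ and use the anchor of $b$. We need nearby facilities to have nearly equal rows of $q$. We also need each leader to have few followers on average, and $q$ to vary little over time.

We omit the subscript $n$ when only the current step is involved, and write $\Delta$ for the change from step $n-1$ to step $n$. For facilities $c,c',b$ put

$$Y(c,c',b)=\frac{d(c',b)-d(c,b)}{A(b)}.$$

The first approximation to $q$ is an entropy-regularized transport plan that is revised only when the revision pays.

LEMMA 3. *Let* $0<r\le L^{-3}$. *There is an adapted sequence of positive symmetric stochastic matrices* $K_n$ *on* $P$ *with the following properties.*

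(i) *If* $K(a,b)\ge e^{-2L}$, *then* $d(a,b)\le3LrA(a)$.

(ii) *If* $d(a,c)\le3rA(a)$, *there is a number* $\kappa(a,c)=O(1)$ *such that, for all* $b$ *with* $\max\{K(a,b),K(c,b)\}\ge e^{-2L}$,

$$\ln K(a,b)-\ln K(c,b)=Y(a,c,b)/r+\kappa(a,c)+O(L^{-2}).$$

*Moreover, these two entries are within a constant factor of each other.*

(iii) $\mathbb E\sum_{n,a}A_n(a)\|\Delta K(a,\cdot)\|=O(L^2M/r)$.

(iv) *If* $N$ *is large enough, no entry changes by more than* $e^{-3L}$ *in one step.*

PROOF. For a symmetric stochastic matrix $K$ define

$$\Phi(K;d,A)=\sum_{a,b}K(a,b)\,d(a,b)+r\sum_aA(a)\sum_bK(a,b)\ln K(a,b).$$

Let $K_0$ minimize $\Phi(K;Z_0)$, and let $K_n$ minimize

$$\Phi(K;Z_n)+rL^{-2}\sum_aA_n(a)\|K(a,\cdot)-K_{n-1}(a,\cdot)\|.\tag{4.1}$$

The forms $\Psi_n=\Phi(K_n;\cdot)$ satisfy Lemma 2 with $B=3$. Here $\Psi_0(Z_0)\le0$ by comparison with the identity matrix. Comparing $K_n$ with $K_{n-1}$ in (4.1) shows that $\Psi_{n-1}(Z_n)-\Psi_n(Z_n)$ is at least the penalty term. This proves (iii).

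If $Z_n$ is replaced by $Z_{n-1}$ throughout (4.1), the minimizer is $K_{n-1}$, by the triangle inequality. That objective is strongly convex with modulus at least $r\varepsilon$. By property 4, its difference from (4.1) tends to zero uniformly as $N\to\infty$. This proves (iv).

The minimizer is positive, because $s\ln s$ has slope $-\infty$ at zero. By symmetry we may weight the entry $(a,b)$ in the entropy and penalty terms by $\bar A(a,b)=(A(a)+A(b))/2$. The optimality conditions then give multipliers $\pi_a$ for the row sums such that

$$\Big|\ln K(a,b)+\frac{d(a,b)+\pi_a+\pi_b}{r\bar A(a,b)}\Big|\le L^{-2}\qquad(a,b\in P).\tag{4.2}$$

The extra term $r\bar A(a,b)$ from differentiating $K\ln K$ has been absorbed into $\pi_a+\pi_b$.

Since $K(a,a)\le1$, we have $\pi_a\ge-rL^{-2}A(a)/2$. So $K(a,b)\ge e^{-2L}$ implies

$$d(a,b)\le(2L+1)r\bar A(a,b)\le(2L+1)r\big(A(a)+d(a,b)/2\big),$$

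which gives (i).

Now let $a,c,b$ be as in (ii). By (i), the numbers $A(b)$, $\bar A(a,b)$ and $\bar A(c,b)$ all equal $(1+O(L^{-2}))A(a)$. In particular $Y(a,c,b)/r=O(1)$. Also $\bar A(a,b)/\bar A(c,b)=1+O(r)$.

Of the fractions in (4.2) for $(a,b)$ and for $(c,b)$, at least one is $O(L)$. Giving it the denominator of the other changes it by $O(Lr)=O(L^{-2})$. Subtracting, and putting $\kappa=(\pi_c-\pi_a)/(rA(a))$, we obtain

$$\ln K(a,b)-\ln K(c,b)=Y(a,c,b)/r+\kappa\,(1+O(L^{-2}))+O(L^{-2}).$$

Each of the two rows has mass between $1/2$ and $1$ on the set of these $b$. The left side is therefore at most $\ln2$ for some $b$, and at least $-\ln2$ for some $b$. Hence $\kappa=O(1)$, and (ii) follows. Q.E.D.

The error $O(L^{-2})$ in (ii) does not shrink as $c$ approaches $a$. We shall reduce it by combining the matrices for $J$ values of $r$. For this we need a way to turn approximate logarithms into probabilities while ignoring very small entries.

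For $G\in\mathbb R^P$ define the probability vector

$$Q(G)(b)=\max\{e^{G(b)-z}-e^{-L},\,0\},$$

where $z$ is the unique number for which the entries sum to one. We say that $G$ *fits* a positive probability vector $k$ if $G(b)=\max\{\ln k(b),-2L\}+O(1)$ for all $b$.

LEMMA 4. *Let* $G$ *and* $G'$ *fit* $k$, *and put* $B=\{b:k(b)\ge e^{-3L/2}\}$. *Then* $Q(G)$ *vanishes outside* $B$, $Q(G)(b)=O(k(b))$, *and for every real* $\kappa$,

$$\|Q(G)-Q(G')\|=O\Big(\sum_{b\in B}k(b)\,|G(b)-G'(b)-\kappa|\Big).$$

PROOF. The sum $\sum_be^{G(b)}$ lies between two positive constants, and $1\le\sum_be^{G(b)-z}\le1+pe^{-L}$. Thus $z=O(1)$. On the support of $Q(G)$ we have $G(b)\ge-L-O(1)$. For large $C_0$ this forces $b\in B$ and $e^{G(b)-z}=O(k(b))$.

The same holds at every point of the segment from $G'$ to $G$. Along this segment $z$ and $Q$ are Lipschitz. Almost everywhere, the derivative of entry $b$ is zero off the support and equals $w(b)(G(b)-G'(b)-\dot z)$ on it, where $w(b)=O(k(b))$ is the current exponential. These derivatives sum to zero, so $\dot z$ is the $w$-weighted mean of $G-G'$ on the support. Their absolute values therefore sum to at most $2\sum w(b)|G(b)-G'(b)-\kappa|$, the sum being over the support. Integrate along the segment. Q.E.D.

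LEMMA 5. *For large enough* $N$ *there is an adapted sequence of stochastic matrices* $q_n$ *on* $P$ *with the following properties.*

(a) *All column sums are* $O(1)$. *Both* $q_n(a,b)$ *and* $q_{n-1}(a,b)$ *vanish unless* $d_n(a,b)\le A_n(a)/4$.

(b) $\|q(a,\cdot)-q(a',\cdot)\|\le O(L^3)\,d(a,a')/A(a)+1/(2p^2)$.

(c) $\mathbb E\sum_{n,a}A_n(a)\|\Delta q(a,\cdot)\|=O(L^{10}M)$.

PROOF. *Construction.* Put $r_k=L^{-3}(4L)^{k-J}$ for $k=0,\dots,J$. For $k\ge1$ let $K^k$ be the matrices of Lemma 3 with $r=r_k$, and put

$$B^k(a)=\{b:K^k(a,b)\ge e^{-3L/2}\}.$$

Take $N$ so large that Lemma 3(iv) holds for all $k$, that $|\Delta Y|\le r_0$, and that $1/2\le A_n(a)/A_{n-1}(a)\le2$.

For $1\le k<J$ we keep a delayed copy $\lambda^k$ of $Y$. Let $\lambda^k_0=Y_0$. For each triple, let $\lambda^k_n$ be the point nearest to $\lambda^k_{n-1}$ in the interval

$$[\,Y_n-r_{k-1}/L,\ \ Y_n+r_{k-1}/L\,].$$

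Given a sequence $\mu=(\mu_0,\dots,\mu_{m-1})$ of probability vectors on $P$, draw $c_k$ from $\mu_k$ independently and define

$$H^m(\mu,b)=\mathbb E_\mu\Big[\ln K^m(c_{m-1},b)+\frac1{r_m}\sum_{k=1}^{m-1}\lambda^k(c_{k-1},c_k,b)\Big].$$

Thus we read row $c_{m-1}$ of $K^m$ and correct it along a chain that leads back to $c_0$.

Let $q^0$ be the identity matrix. For $m=1,\dots,J$ in turn, put $\mu^a=(q^0(a,\cdot),\dots,q^{m-1}(a,\cdot))$ and

$$G^m(a,b)=\begin{cases}H^m(\mu^a,b)&\text{if }K^m(a,b)\ge e^{-2L},\\-2L&\text{otherwise,}\end{cases}\qquad q^m(a,\cdot)=Q(G^m(a,\cdot)).$$

We take $q=q^J$.

*An identity.* Fix the step, $m$ and $a$. Call $\mu$ *admissible* if $\mu_0$ is concentrated on one facility $a'$, and every $c$ in the support of $\mu_{m-1}$ satisfies $d(a,c)\le3r_mA(a)$. The numbers $Y$ telescope:

$$\sum_{k=1}^{m-1}Y(c_{k-1},c_k,b)=Y(a',a,b)+Y(a,c_{m-1},b).$$

For admissible $\mu$ and $K^m(a,b)\ge e^{-2L}$, Lemma 3(ii) therefore gives

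$$H^m(\mu,b)=\ln K^m(a,b)+\frac{Y(a',a,b)}{r_m}-\mathbb E_\mu\,\kappa(a,c_{m-1})+\Theta(\mu,b).\tag{4.3}$$

Here $\Theta(\mu,b)$ is the expectation of a sum of error terms. One is the error of Lemma 3(ii), which involves only $c_{m-1}$ among the $c_k$. The others are $(\lambda^k-Y)(c_{k-1},c_k,b)/r_m$.

The terms involving a given $c_k$ have total size $O(r_k/(Lr_m))$. For $k=m-1$ this uses $r_{m-1}/r_m=1/(4L)$. Hence $\Theta=O(L^{-2})$. Changing the distributions one at a time shows that, for admissible $\mu$ and $\mu'$,

$$|\Theta(\mu,b)-\Theta(\mu',b)|=O\Big(\frac1{Lr_m}\sum_{k<m}r_k\|\mu_k-\mu'_k\|\Big).\tag{4.4}$$

The third term of (4.3) does not depend on $b$, so it disappears when Lemma 4 is applied. The factor $1/L$ in (4.4) will keep the errors from multiplying over the $J$ levels.

*Proof of* (a). We show by induction on $m$ that $\mu^a$ is admissible. This is clear for $m=1$. If it holds for $m$, then (4.3) with $a'=a$ shows that $G^m(a,\cdot)$ fits $K^m(a,\cdot)$, with a constant independent of $m$. By Lemma 4, $q^m(a,\cdot)$ is supported on $B^m(a)$. By Lemma 3(i), this set lies within distance $3Lr_mA(a)$ of $a$. Since $3Lr_m\le r_{m+1}$ for $m<J$, the induction continues.

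By Lemma 3(iv), $G^m_{n-1}(a,\cdot)$ also fits $K^m_n(a,\cdot)$. So for $m\ge1$,

$$q^m_n(a,\cdot)\text{ and }q^m_{n-1}(a,\cdot)\text{ vanish outside }B^m_n(a)\text{ and are }O(K^m_n(a,\cdot)).\tag{4.5}$$

Since $K^J$ is doubly stochastic and $3Lr_J\le1/4$, this proves (a).

*Proof of* (b). Put $s=d(a,a')/A(a)$ and $s_m=r_m\|q^m(a,\cdot)-q^m(a',\cdot)\|$. Then $s_0\le2r_0$. If $s>r_m$, then $s_m\le2s$.

If $s\le r_m$, then $\mu^{a'}$ is admissible for $a$. By Lemma 3(ii), $G^m(a',\cdot)$ fits $K^m(a,\cdot)$ and equals $H^m(\mu^{a'},\cdot)$ on $B^m(a)$. On this set $Y(a',a,b)=O(s)$. Apply Lemma 4, (4.3) and (4.4). In either case,

$$s_m\le O(s)+O(1/L)\sum_{k<m}s_k.$$

As $J/L=1/C_0$ is small, it follows that $s_J=O(s+r_0)$. Divide by $r_J=L^{-3}$. The remaining term $O(r_0/r_J)=O((4L)^{-J})$ is at most $1/(2p^2)$ when $C_0$ is large.

*Movement of the delayed copies.* For $1\le k<m\le J$, and with $u_+=\max\{u,0\}$, put

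$$W(c,c',b)=\big(K^k(c,c')-e^{-2L}\big)_+\,\big(K^m(c,b)-e^{-2L}\big)_+,$$

$$\Lambda_{km}=\mathbb E\sum_n\sum_{c,c',b}W_n(c,c',b)\,A_n(b)\,|\Delta\lambda^k(c,c',b)|.$$

We claim that

$$\Lambda_{km}=O(L^6M).\tag{4.6}$$

For a triple and a number $\lambda$, consider the linear form

$$g(\lambda)=\tfrac12\lambda^2A(b)-\lambda\,(d(c',b)-d(c,b)).$$

Its value at $Z_n$ is $\frac12A_n(b)[(\lambda-Y_n)^2-Y_n^2]$. Let $\Psi_n=\sum W_n\,g(\lambda^k_n)$, summed over all triples.

Wherever $W_n$ or $W_{n-1}$ is nonzero, Lemma 3(i) and the choice of $N$ show that $Y$ and $\lambda^k$ are $O(Lr_k)$ at both steps, and that $A_n(b)=O(A_n(c))$. The matrices are doubly stochastic, so a facility occurs in each position of a triple with total weight at most one. Thus Lemma 2 applies with $B=O(Lr_k)$.

Evaluating all forms at $Z_n$, we have

$$\Psi_{n-1}-\Psi_n=\sum W_n\big[g(\lambda^k_{n-1})-g(\lambda^k_n)\big]-\sum(\Delta W)\,g(\lambda^k_{n-1}).$$

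If $\lambda^k$ changes, it moves towards $Y_n$ and stops at distance $r_{k-1}/L$ from it. The bracket is therefore at least $A_n(b)\,(r_{k-1}/L)\,|\Delta\lambda^k|$. The last sum has absolute value

$$O(L^2r_k^2)\sum_cA_n(c)\big(\|\Delta K^k(c,\cdot)\|+\|\Delta K^m(c,\cdot)\|\big).$$

By Lemma 3(iii), its expected total over $n$ is $O(L^4r_kM)$. Lemma 2 now gives $(r_{k-1}/L)\Lambda_{km}=O(L^4r_kM)$, which is (4.6).

*Proof of* (c). Put

$$U_m=r_m\,\mathbb E\sum_{n,a}A_n(a)\|\Delta q^m(a,\cdot)\|,$$

so that $U_0=0$. Fix $n$, $m$ and $a$. Let $\mu$ and $\nu$ be the values of $\mu^a$ at steps $n$ and $n-1$. By (4.5), both are admissible at step $n$. For $b\in B^m_n(a)$,

$$\Delta G^m(a,b)=\big[H^m_n(\mu,b)-H^m_n(\nu,b)\big]+\big[H^m_n(\nu,b)-H^m_{n-1}(\nu,b)\big].$$

Use (4.3) and (4.4) on the first bracket. Lemma 4 then bounds $r_m\|\Delta q^m(a,\cdot)\|$ by a constant times

$$\frac1L\sum_{k<m}r_k\|\Delta q^k(a,\cdot)\|+\sum_{b\in B^m(a)}K^m(a,b)\,\mathbb E_\nu\Big[r_m|\Delta\ln K^m(c_{m-1},b)|+\sum_{k=1}^{m-1}|\Delta\lambda^k(c_{k-1},c_k,b)|\Big].$$

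Multiply by $A_n(a)$, sum over $a$ and $n$, and take expectations. We bound the two kinds of terms inside the bracket separately.

If $c$ is in the support of $\nu_{m-1}$, then $d(a,c)\le r_mA(a)$. By Lemma 3(ii) and (iv),

$$A(a)K^m(a,b)\,|\Delta\ln K^m(c,b)|=O\big(A(c)\,|\Delta K^m(c,b)|\big).$$

The columns of $q^{m-1}_{n-1}$ sum to $O(1)$. By Lemma 3(iii), these terms contribute $O(L^2M)$.

Next let $c$ and $c'$ be in the supports of $\nu_{k-1}$ and $\nu_k$. Then $d(a,c)\le r_kA(a)$, so Lemma 3(ii) applies to rows $a$ and $c$ of both $K^k$ and $K^m$. Since $c'\in B^k(a)$ and $b\in B^m(a)$, both $K^k(c,c')$ and $K^m(c,b)$ exceed $2e^{-2L}$. Together with (4.5), this gives

$$A(a)\,\nu_k(c')\,K^m(a,b)=O\big(A(b)\,W(c,c',b)\big).$$

The columns of $q^{k-1}_{n-1}$ sum to $O(1)$, so these terms contribute $O(\Lambda_{km})$.

By (4.6) we conclude that

$$U_m\le O(1/L)\sum_{k<m}U_k+O(L^7M).$$

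As before, this implies $U_J=O(L^7M)$. Dividing by $r_J$ proves (c). Q.E.D.

The weights $\beta$ may be arbitrarily large, so even the small additive term in (b) must be removed. We do this by isotonic regression.

LEMMA 6. *Lemma 5 holds without the term* $1/(2p^2)$ *in* (b).

PROOF. Put $\eta=1/(2p^2)$. We first construct a map $\Gamma:\mathbb R^p\to\mathbb R^p$ such that

$$x_i-p\eta\le(\Gamma x)_i\le x_i,\qquad|(\Gamma x)_i-(\Gamma x)_j|\le(|x_i-x_j|-\eta)_+,\qquad\|\Gamma x-\Gamma x'\|\le\|x-x'\|.$$

Number the coordinates so that $x_1\le\dots\le x_p$, and put $w_i=x_i-i\eta$. Let $u=\Gamma x$ be the Euclidean projection of $w$ on the cone $u_1\le\dots\le u_p$.

On a maximal block $i,\dots,l$ of equal coordinates of $u$, the common value is the mean of $w$ over the block. This value is at most $w_i$, because $u_i$ could be lowered. It is at least $w_l$, because $u_l$ could be raised. The first property follows. These inequalities also give $u_{i+1}-u_i\le(x_{i+1}-x_i-\eta)_+$, and summing gives the second property.

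In particular, ties in the numbering do not matter, and $\Gamma$ is continuous. At each point $\Gamma$ agrees with one of finitely many affine maps whose linear parts average over blocks. Such maps do not increase $\ell_1$ distances, which gives the third property.

Apply $\Gamma$ to every column of $q$ and replace negative entries by zero. The resulting matrix $q'$ satisfies $0\le q'\le q$ and has row sums at least $1/2$. By the second property,

$$\|q'(a,\cdot)-q'(a',\cdot)\|\le\big(\|q(a,\cdot)-q(a',\cdot)\|-\eta\big)_+.$$

By (a), column $b$ of $q_n$, $q_{n-1}$, $q'_n$ and $q'_{n-1}$ is supported on facilities $a$ for which $A_n(a)$ is within a factor two of $A_n(b)$. The third property therefore shows that (c) holds for $q'$.

Finally, divide each row of $q'$ by its sum. This at most doubles the entries and multiplies distances between rows by at most four. Q.E.D.

## 5. AN ONLINE ALGORITHM

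Let $q_n$ be the matrices of Lemma 6. We draw the leaders with the standard coupling by exponential variables; see LI & ANANTHARAM [10]. Let $\xi_1,\dots,\xi_p$ be exponential variables of mean one, independent of each other and of everything else. The leader $c_n(a)$ is the facility $b$ that minimizes $\xi_b/q_n(a,b)$. It equals $b$ with probability $q_n(a,b)$.

Under this rule, two probability vectors $k$ and $k'$ both select $b$ with probability at least

$$\frac{\min\{k(b),k'(b)\}}{\sum_c\max\{k(c),k'(c)\}}.$$

Summing over $b$ shows that they select different leaders with probability at most $\|k-k'\|$.

The *provisional location* of facility $a$ is $z_n(a)=v_n(c_n(a))$. The actual location $x_a(t)$ is the provisional location at the last step of period $t$.

PROOF OF LEMMA 1. The provisional locations are determined by $\mathcal F_n$ and the $\xi_b$. By property 1, we may therefore compute expected costs at step $n$ in the metric $d_n$. If $d_n(a,b)\le A_n(a)/4$, then (3.2) gives

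$$d_n(a,v_n(b))\le d_n(a,b)+3A_n(b)\le4A_n(a).\tag{5.1}$$

By (a), this applies to both $b=c_n(a)$ and $b=c_{n-1}(a)$.

Consider the service cost first. For a site $v$,

$$d(v,z(a))\le d(v,a)+4A(a)\le5d(v,a)+4\varepsilon.$$

For two facilities, named so that $A(a)\ge A(a')$, the distance $d(z(a),z(a'))$ is zero if their leaders agree. Otherwise it is at most $d(a,a')+8A(a)$. By Lemma 6, its expectation over the $\xi_b$ is $O(L^3)\,d(a,a')$. Multiply by the weights, sum over the periods and use property 2. This gives

$$\mathbb ES_\rho(x)\le O(L^3)\,\mathbb ES_\rho(y)+4\varepsilon\,\mathbb E\sum_{t,v,a}\alpha^t_{va}.$$

By the triangle inequality, the relocation cost is at most the cost of following the provisional locations. Reaching $z_0$ from the initial placement costs at most $4p\varepsilon$ in expectation. Split the move at step $n$ into two parts:

$$v_{n-1}(c_{n-1}(a))\ \longrightarrow\ v_n(c_{n-1}(a))\ \longrightarrow\ v_n(c_n(a)).$$

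Each leader has $O(1)$ followers in expectation over the $\xi_b$. By (3.3), the first parts cost $O(M)$ in all.

The second part occurs with probability at most $\|\Delta q(a,\cdot)\|$, and by (5.1) it then costs at most $8A_n(a)$. By (c), the second parts cost $O(L^{10}M)$ in all. Hence

$$\mathbb ER_\rho(x)=O(L^{10})\,\big(\mathbb ER_\rho(y)+p\varepsilon\big).$$

Since $L=O(\ln(2p))$, a sufficiently small $\varepsilon$ gives the lemma. This also completes the proof of Theorem 1. Q.E.D.

For a given distribution, the procedure is as follows. The algorithm of Theorem 1 is obtained from such procedures by the minimax and compactness argument of Section 2.

<u>ALGORITHM</u>.

Initialize: Draw $\xi_1,\dots,\xi_p$. Put the anchors at the initial locations. Compute $d_0$, the matrices $K^k_0$ and the copies $\lambda^k_0$.

Iterate: Read the weights of the next period.

Draw the urn run, and form the metrics $d_n$ of this period.

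At each step, update the anchors, the matrices $K^k$ and the copies $\lambda^k$.

After the last step, compute $q^1,\dots,q^J$ and apply the correction of Lemma 6.

Move every facility to the anchor of its leader, and iterate.

When $p=1$, the only facility is its own leader and Section 4 is not needed. The procedure then moves the facility whenever its expected distance from its location in the comparison schedule exceeds three times its uncertainty.
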